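\documentclass[runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools,booktabs}
\usepackage[hidelinks]{hyperref}

\newcommand{\K}{\mathbb{K}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\BB}{\mathfrak{B}}
\newcommand{\SLB}{\mathcal{SLB}}
\newcommand{\SOB}{\mathcal{SOB}}
\newcommand{\SRB}{\mathcal{SRB}}
\newcommand{\Ent}{\mathrm{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}

\begin{document}

\title{Counting Boolean Sublattices\\ in Formal Concept Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Counting Boolean Sublattices}
\institute{}
\maketitle

\begin{abstract}
The concept lattice of a contranominal scale with $N$ concepts has
$\Theta(N^{\log_2(k+2)})$ Boolean sublattices of a fixed dimension $k$. We
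ask whether another context with $N$ concepts can have substantially more.
For some small $k$ it can. For $k=2^t-2$ with $t\ge17$ it cannot: we prove
that the $k$-dimensional Boolean lattice has at most $N^t$ homomorphisms into
any lattice with $N$ elements, with equality exactly for Boolean lattices.
This holds although it is not generated by $t$ elements. For general $k$, we
show that the growth exponent of the maximal number of $k$-dimensional Boolean
sublattices is $\log_2(k+2)+O(\log\log k/\log k)$. In addition, we show that a
conjecture of Koyda and Stumme on the number of Boolean suborders holds for
$k\ge3$ and fails for $k=1,2$.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Formal Concept Analysis (FCA) turns a table of objects and attributes, the
formal context, into a lattice of concepts. Large concept lattices owe their
size to Boolean substructures~\cite{albano2015}. Koyda and
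Stumme~\cite{koyda2021} distinguish four kinds of these: Boolean subcontexts,
suborders, subsemilattices and sublattices. They describe the sublattices by
closed-subcontexts, and they begin to compare how often the different kinds
occur.

In this paper we ask how many Boolean sublattices of dimension $k$ the lattice
of a context with $N$ concepts can have. For the other three kinds the
corresponding question is easy. If $k\ge3$, the maxima grow like $N^{2^k}$
for suborders, $N^{2k}$ for reduced subcontexts of clarified contexts, and
$N^{k+1}$ for subsemilattices. Sublattices are much more rigid. Their maximal
number is $N^{e(k)+o(1)}$ for an exponent $e(k)$, and contranominal scales show
that $e(k)\ge\log_2(k+2)$. This bound is not always attained, since projective
planes give $e(3)=3$. Counting generating sets yields the upper bound
$\log_2k+\frac12\log_2\log_2k+O(1)$, which leaves an unbounded gap.

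We prove that
\[
 e(k)=\log_2(k+2)\qquad\text{if } k=2^t-2 \text{ and } t\ge17 .
\]
More precisely, for these $k$ the $k$-dimensional Boolean lattice has at most
$|L|^t$ homomorphisms into any finite lattice $L$, and equality holds only for
Boolean $L$ (Theorem~\ref{thm:exact}). So it never has more homomorphisms into
a finite lattice than the free lattice on $t$ generators, although it is not a
quotient of that lattice. The inequality is false for $t=3$ and $t=4$. For
general $k$ we do not obtain the exact exponent, but we show that
$e(k)-\log_2(k+2)$ tends to zero (Theorem~\ref{thm:asymptotic}).

From here on, \textbf{all contexts and lattices are finite}, sublattices are
nonempty, and logarithms have base $2$.

Section~\ref{sec:recap} fixes the notation and Section~\ref{sec:related}
reviews earlier work. Section~\ref{sec:exponent} defines $e(k)$ and treats
small dimensions. Section~\ref{sec:random} develops entropy inequalities for
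random homomorphisms, from which Section~\ref{sec:main} derives the two
theorems. Section~\ref{sec:comparison} compares the four kinds of substructures
and settles the counting conjecture of~\cite{koyda2021}.
Section~\ref{sec:conclusion} closes with open questions.

\section{Recap on FCA and Entropy}
\label{sec:recap}

\subsection{Foundations}

We use the terminology of~\cite{fca-book} and~\cite{koyda2021}. For a formal
context $\K=(G,M,I)$, the concept lattice is $\underline{\BB}(\K)$, and
$\gamma g$ and $\mu m$ are the concepts generated by $g\in G$ and $m\in M$.
They satisfy $\gamma g\le\mu m$ iff $gIm$. The context is \emph{clarified} if
$\gamma$ and $\mu$ are injective. Every lattice $L$ is isomorphic to the
concept lattice of the clarified context $(L,L,\le)$.

Let $[k]\coloneqq\{1,\dots,k\}$. The \emph{contranominal scale}
$\N^c(k)=([k],[k],\neq)$ has the Boolean lattice $\BB(k)$ as its concept
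lattice, which we identify with the power set of $[k]$. We write $\SOB_k(L)$
for the set of suborders of $L$ isomorphic to $\BB(k)$, and $\SLB_k(L)$ for
the set of those that are sublattices. They need not contain the bounds of
$L$, and homomorphisms need not preserve bounds. The set of \emph{reduced
Boolean subcontexts} of $\K$ of dimension $k$, i.\,e., of subcontexts
isomorphic to $\N^c(k)$, is $\SRB_k(\K)$.

A \emph{closed-subcontext} of $\K$ is a context $(G_0,M_0,J)$ with
$G_0\subseteq G$, $M_0\subseteq M$ and $J\subseteq I\cap(G_0\times M_0)$ whose
concepts are all concepts of $\K$. Taking concept lattices is a bijection from
the closed-subcontexts of $\K$ onto the sublattices of
$\underline{\BB}(\K)$~\cite[Theorem~1]{koyda2021}.

\subsection{Entropy}

We write $\Ent$ for Shannon entropy; see~\cite{galvin2014} for an
introduction. A random variable with values in an $n$-element set has entropy
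at most $\log n$, with equality iff it is uniform. We freely use the chain
rule $\Ent(X,Y\mid W)=\Ent(X\mid W)+\Ent(Y\mid X,W)$, and the fact that
$\Ent(X\mid W)\le\Ent(X\mid V)$ whenever $V$ is a function of $W$.

We also need the conditional form of \emph{Shearer's
inequality}~\cite{chung1986}. Let $(X_i)_{i\in J}$ and $W$ be random variables.
If every $i\in J$ lies in at least $\theta r$ of the sets
$J_1,\dots,J_r\subseteq J$, then
\[
 \frac1r\sum_{s=1}^r\Ent\bigl((X_i)_{i\in J_s}\mid W\bigr)
 \ \ge\ \theta\,\Ent\bigl((X_i)_{i\in J}\mid W\bigr).
\]

\section{Related Work}
\label{sec:related}

Albano and Chornomaz~\cite{albano2015} bound the number of concepts of a
context without large contranominal scales. Koyda and
Stumme~\cite[Sect.~6.1]{koyda2021} conjecture that
$|\SRB_k(\K)|\le|\SOB_k(\underline{\BB}(\K))|$ for every clarified context
$\K$. Cz\'edli and Horv\'ath~\cite{czedli2019} determine the three largest
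values of the total number of sublattices of a lattice of given size. Boolean
sublattices have also been studied in particular lattices. Foldes and
Radeleczki~\cite{foldes2026} consider partition lattices, and Garber et
al.~\cite{garber2026} give counting formulas in Boolean, partition and Tamari
lattices for Boolean sublattices that contain the top element.

We are not aware of an earlier treatment of our question. The best upper bound
known to us is a consequence of a theorem of Cz\'edli~\cite{czedli2023}. For
$k\ge2$, the least size $g(k)$ of a generating set of the lattice $\BB(k)$ is
the least $r$ with $\binom{r}{\lfloor r/2\rfloor}\ge k$. Hence
\[
 |\SLB_k(L)|\le|L|^{g(k)},\qquad g(k)=\log k+\tfrac12\log\log k+O(1).
\]
For $k=2^{17}-2$ this gives the exponent $20$, whereas the true value is $17$.
Our improvement of the exponent tends to infinity with $k$.

Kane and Tao~\cite{kane2017} find sharp exponents for related counts, such as
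the number of disjoint unions within a family of sets. Their induction runs
over the coordinates of an ambient cube, which an arbitrary lattice does not
provide. Instead we follow Friedgut and Kahn~\cite{friedgut1998}, who count
copies of a hypergraph by applying Shearer's inequality to a random copy.
Entropy bounds that take functional dependencies into account are known from
database theory~\cite{gottlob2012}. The new step here is the comparison of
Lemmas~\ref{lem:cost} and~\ref{lem:gain}, which lets us go below the number of
generators.

\section{Boolean Sublattices and Homomorphisms}
\label{sec:exponent}

It is convenient to count homomorphisms, since their number is multiplicative
under direct products of the target.

\begin{definition}
For $k\ge0$, let $\hom_k(L)$ be the number of lattice homomorphisms
$\BB(k)\to L$. We set
\[
 e(k)\coloneqq\sup_{|L|\ge2}\frac{\log\hom_k(L)}{\log|L|}
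 \qquad\text{and}\qquad
 s_k(N)\coloneqq\max_{|L|\le N}|\SLB_k(L)| .
\]
\end{definition}

Note that $e(k)$ is at most the size of any generating set of $\BB(k)$.

\begin{lemma}
\label{lem:basic}
Let $k\ge1$ and let $L$ be a lattice.
\begin{itemize}
\item[i)] $\hom_k(L)=\sum_{j=0}^k\frac{k!}{(k-j)!}\,|\SLB_j(L)|$.
\item[ii)] $\hom_k(\BB(d))=(k+2)^d$ and
  $k!\,|\SLB_k(\BB(d))|\ge(k+2)^d-k(k+1)^d$.
\item[iii)] $\log(k+2)\le e(k)\le e(k+1)$.
\item[iv)] $s_k(N)\le N^{e(k)}/k!$, and $s_k(N)=N^{e(k)+o(1)}$ as
  $N\to\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
Every homomorphism factors uniquely into a projection $X\mapsto X\cap J$,
where $J\subseteq[k]$, and an embedding of the power set of $J$. Each member
of $\SLB_j(L)$ is the image of $j!$ embeddings of $\BB(j)$. This proves i).

In particular $\hom_k(\BB(1))=k+2$, so $\hom_k(\BB(d))=(k+2)^d$. A
non-injective homomorphism factors through one of the $k$ projections onto
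$\BB(k-1)$, which completes ii). Part iii) follows from i) and ii), and the
upper bound in iv) from i).

For the lower bound, fix $L$ with $|L|\ge2$ and take $r$ maximal with
$2^k|L|^r\le N$. The graphs of the homomorphisms $\BB(k)\to L^r$ are
$\hom_k(L)^r$ distinct members of $\SLB_k(\BB(k)\times L^r)$. Therefore
$\liminf_N\log s_k(N)/\log N\ge\log\hom_k(L)/\log|L|$.
\qed
\end{proof}

In small dimensions, contranominal scales need not be extremal.

\begin{example}
\label{ex:small}
The lattices $\BB(1)$, $\BB(2)$ and $\BB(3)$ are generated by two, two and
three elements. Chains show that $e(1)=2$, and Lemma~\ref{lem:basic} gives
$e(2)=2$. The point--line context of a projective plane of order $q$ has
$2(q^2+q+2)$ concepts. Each of its more than $q^6/6$ triangles yields its own
Boolean sublattice of dimension $3$. Hence $e(3)=3>\log5$.
\end{example}

\begin{example}
\label{ex:diamond}
The nominal scale $([3],[3],=)$ has the five-element lattice $M_3$ as its
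concept lattice. By Lemma~\ref{lem:basic}, $\hom_k(M_3)=5+7k+3k(k-1)$. Thus
$\hom_6(M_3)=137>5^3$ and $\hom_{14}(M_3)=649>5^4$, so $e(2^t-2)>t$ for
$t\in\{3,4\}$.
\end{example}

\section{Random Homomorphisms}
\label{sec:random}

In this section and the next, $L$ is a lattice and $h\coloneqq\log|L|$.

\subsection{Separation and Cuts}

The number $k+2$ suggests adding two points to the $k$ atoms of $\BB(k)$.

\begin{definition}
A \emph{bipointed set} is a finite set $\Omega$ with two distinct marked
elements $\bot$ and $\top$. We put
$\Omega^\circ\coloneqq\Omega\setminus\{\bot,\top\}$ and
\[
 \cB(\Omega)\coloneqq\{X\subseteq\Omega\mid\bot\in X,\ \top\notin X\}
 \ \cong\ \BB(|\Omega|-2).
\]
A \emph{symmetric homomorphism on $\Omega$} is a random homomorphism
$f\colon\cB(\Omega)\to L$ whose distribution is invariant under all
permutations of $\Omega^\circ$.
\end{definition}

We regard $\{0,1\}$ as bipointed by $\bot=0$ and $\top=1$, and a product of
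bipointed sets as bipointed by $(\bot,\bot)$ and $(\top,\top)$. A uniformly
chosen homomorphism is symmetric, and symmetry is inherited in two ways. If $f$
is symmetric on $Z\times Z'$, then $U\mapsto f(U\times Z')$ is symmetric on
$Z$. If $f$ is symmetric on $\Omega$, then its restriction to an interval
$[X,Y]$ of $\cB(\Omega)$ is symmetric on the bipointed set obtained by merging
$X$ into $\bot$ and $\Omega\setminus Y$ into $\top$.

\emph{In each lemma of this section, a symmetric homomorphism $f$ on $\Omega$
is given.} Inside $\Ent$, a set $X\in\cB(\Omega)$ stands for the random variable
$f(X)$, and a family $\cA\subseteq\cB(\Omega)$ for $(f(X))_{X\in\cA}$. Thus
$\Ent(X)\le h$. The values of $f$ on $\cA$ determine its values on the
sublattice $\langle\cA\rangle$ generated by $\cA$, so the two families are
interchangeable inside $\Ent$.

A set $X$ \emph{separates} the ordered pair $(u,v)$ if $u\notin X$ and
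$v\in X$. A family separates a pair if one of its members does. We call
$(u,v)$ \emph{proper} if $u\ne v$, $u\ne\bot$ and $v\ne\top$. These are exactly
the pairs separated by $\cB(\Omega)$. The following criterion goes back to
Birkhoff~\cite{birkhoff1937}.

\begin{lemma}
\label{lem:separation}
Let $\cA\subseteq\cB(\Omega)$ and $X\in\cB(\Omega)$. If $\cA$ separates every
pair that $X$ separates, then $X\in\langle\cA\rangle$.
\end{lemma}

\begin{proof}
For $u\notin X$ and $v\in X$, choose $X_{uv}\in\cA$ separating $(u,v)$. Then
$X=\bigcup_{v\in X}\bigcap_{u\notin X}X_{uv}$, and both index sets are
nonempty.
\qed
\end{proof}

\begin{definition}
A \emph{cut} $(A,B)$ is a partition of $\Omega^\circ$ into two nonempty sets.
It is \emph{balanced} if $|A|=|B|$. Let $\cC(A,B)$ consist of the members of
$\cB(\Omega)$ that are comparable with $A\cup\{\bot\}$. The \emph{defect} of
the cut is $\Ent(\cB(\Omega)\mid\cC(A,B))$.
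\end{definition}

The defect measures the remaining uncertainty about $f(B\cup\{\bot\})$, which
is a relative complement of $f(A\cup\{\bot\})$. It vanishes if $L$ is
distributive. By symmetry, all balanced cuts have the same defect. The next
lemma allows us to treat the defect as if it were spread evenly over
$A\times B$.

\begin{lemma}
\label{lem:cut}
Let $(A,B)$ be a cut with defect $\beta$, let $\cC=\cC(A,B)$, and let
$\cA\subseteq\cB(\Omega)$.
\begin{itemize}
\item[i)] $\beta\le h$.
\item[ii)] If $\cA$ separates all pairs in $E\subseteq A\times B$, then
  $\Ent(\cA\mid\cC)\ge\frac{|E|}{|A||B|}\,\beta$.
\item[iii)] If $\cA$ separates all proper pairs outside $R\subseteq A\times B$,
  then $\Ent(\cB(\Omega)\mid\cA)\le\frac{|R|}{|A||B|}\,\beta$.
\end{itemize}
\end{lemma}

\begin{proof}
The family $\cC$ separates no pair in $A\times B$. It separates every other
proper pair $(u,v)$, namely by $\{\bot,v\}$ if $v\notin B$ and by
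$A\cup\{\bot,v\}$ if $v\in B$. The set $B\cup\{\bot\}$ separates all of
$A\times B$. By Lemma~\ref{lem:separation}, this set and $\cC$ generate
$\cB(\Omega)$, which proves i).

For $(a,b)\in A\times B$, the set
$S_{ab}\coloneqq(A\setminus\{a\})\cup\{\bot,b\}$ separates $(a,b)$ and no other
pair in $A\times B$. Put $\cS_E\coloneqq\{S_{ab}\mid(a,b)\in E\}$. By
Lemma~\ref{lem:separation}, $\cS_E\subseteq\langle\cA\cup\cC\rangle$ and
$\Ent(\cS_{A\times B}\mid\cC)=\beta$. Let $\sigma$ range over the permutations
of $\Omega^\circ$ that preserve $A$ and $B$. They preserve $\cC$, so
$\Ent(\cS_{\sigma E}\mid\cC)=\Ent(\cS_E\mid\cC)$. Each pair in $A\times B$ lies
in $\sigma E$ for a fraction $|E|/(|A||B|)$ of all $\sigma$. Shearer's
inequality gives
\[
 \Ent(\cA\mid\cC)\ge\Ent(\cS_E\mid\cC)\ge\frac{|E|}{|A||B|}\,\beta .
\]

In iii) we have $\cC\subseteq\langle\cA\rangle$ by
Lemma~\ref{lem:separation}. Hence
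$\Ent(\cB(\Omega)\mid\cA)=\beta-\Ent(\cA\mid\cC)$, and we apply ii) with
$E=(A\times B)\setminus R$.
\qed
\end{proof}

\subsection{Products of Bipointed Sets}

In general, the sets that depend on one factor of a product $\Omega$ do not
generate $\cB(\Omega)$. We first bound the information that they miss.

\begin{lemma}
\label{lem:cost}
Let $\Omega=Z\times\{0,1\}$ with $|Z|=y$, and let $\beta$ be the defect of a
balanced cut of $\Omega$. For $\cY=\{U\times\{0,1\}\mid U\in\cB(Z)\}$ and
$S=Z\times\{0\}$,
\[
 \Ent(\cB(\Omega)\mid\cY,S)\le\frac{3(y-2)}{(y-1)^2}\,\beta .
\]
\end{lemma}

\begin{proof}
A pair $((z,i),(z',i'))$ is separated by neither $\cY$ nor $S$ iff $i\le i'$
and one of $z=z'$, $z=\bot$, $z'=\top$ holds. The proper pairs of this kind are
\[
 ((z,0),(z,1)),\qquad((\bot,1),(z,1)),\qquad((z,0),(\top,0))
 \qquad(z\in Z^\circ).
\]
These $3(y-2)$ pairs lie in $A\times B$ for
$A=(Z^\circ\times\{0\})\cup\{(\bot,1)\}$ and
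$B=(Z^\circ\times\{1\})\cup\{(\top,0)\}$. Since $|A|=|B|=y-1$, the claim follows
from Lemma~\ref{lem:cut}\,iii).
\qed
\end{proof}

The same defect forces the sets from different factors to share information.

\begin{lemma}
\label{lem:gain}
Let $\Omega=Z\times\{0,1\}^2$ with $|Z|=x$, and let $\beta$ be the defect of a
balanced cut of $\Omega$. For $\cY=\{U\times\{0,1\}^2\mid U\in\cB(Z)\}$,
$S=Z\times\{00,01\}$ and $T=Z\times\{00,10\}$,
\[
 \Ent(S,T)-\Ent(S,T\mid\cY)\ge\frac{x^2-3x+3}{(2x-1)^2}\,\beta .
\]
\end{lemma}

\begin{proof}
Let $A=S\cap\Omega^\circ$ and $B=\Omega^\circ\setminus S$. Then
$|A|=|B|=2x-1$, and $\cC=\cC(A,B)$ consists of the sets comparable with $S$. Put
\begin{align*}
 \cK&\coloneqq\{S\cap T,\ S,\ S\cup T\},\\
 \cX&\coloneqq\{(S\cap T)\cup(Y\cap(S\cup T))\mid Y\in\cY\},\\
 \cX^*&\coloneqq\{X\cap S,\ X\cup S\mid X\in\cX\}.
\end{align*}
We have $\cK\cup\cX^*\subseteq\cC$ and
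$\cX\cup\cX^*\subseteq\langle\cK\cup\cY\rangle$. Every $X\in\cX$ lies between
$S\cap T$ and $S\cup T$, so $X=(X\cap S)\cup((X\cup S)\cap T)$. Hence
$\cX\subseteq\langle\cX^*\cup\{T\}\rangle$. These three inclusions give
\begin{align*}
 \Ent(T\mid\cK)&\ge\Ent(T\mid\cK,\cX^*)=\Ent(\cX,T\mid\cK,\cX^*)\\
 &=\Ent(\cX\mid\cK,\cX^*)+\Ent(T\mid\cK,\cX^*,\cX)\\
 &\ge\Ent(\cX\mid\cC)+\Ent(T\mid\cK,\cY).
\end{align*}
We add the inequality $\Ent(\cK)\ge\Ent(\cK\mid\cY)$. Since
$\cK\cup\{T\}=\langle S,T\rangle$, the result is
\[
 \Ent(S,T)\ge\Ent(\cX\mid\cC)+\Ent(S,T\mid\cY).
\]
The members of $\cX$ are the sets $(Z\times\{00\})\cup(U\times\{01,10\})$ with
$U\in\cB(Z)$. So $\cX$ separates $((z,01),(z',10))\in A\times B$ whenever
$(z,z')$ is a proper pair of $Z$. There are $(x-1)^2-(x-2)=x^2-3x+3$ such pairs,
and Lemma~\ref{lem:cut}\,ii) finishes the proof.
\qed
\end{proof}

The last lemma of this section is a version of Lemma~\ref{lem:cost} for two
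large factors. It is needed only for Theorem~\ref{thm:asymptotic}.

\begin{lemma}
\label{lem:product}
Let $\Omega=Z\times Z'$ with $|Z|=x$, $|Z'|=m$ and $x\ge m\ge3$. Let $\cA$
consist of the sets $U\times Z'$ and $Z\times U'$ with $U\in\cB(Z)$ and
$U'\in\cB(Z')$. Then $\Ent(\cB(\Omega)\mid\cA)\le5h/(m-2)$.
\end{lemma}

\begin{proof}
Order each factor so that $\bot$ is least, $\top$ is greatest and the other
elements are pairwise incomparable. Give $\Omega$ the product order. Then $\cA$
separates $(p,q)$ iff $p\not\le q$. By Lemma~\ref{lem:separation},
$\langle\cA\rangle$ contains every down-set that belongs to $\cB(\Omega)$.

The order on $\Omega$ is graded. Let $\Omega_0,\dots,\Omega_4$ be its levels
and put $X_i\coloneqq\Omega_0\cup\dots\cup\Omega_i$. We have
\[
 u\coloneqq|\Omega_1|=|\Omega_3|=x+m-4,\qquad
 w\coloneqq|\Omega_2|=(x-2)(m-2)+2,
\]
and $w-u=(x-3)(m-3)+1>0$. There are $2(w-2)+u\le3w$ comparable pairs in
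$\Omega_1\times\Omega_2$, and equally many in $\Omega_2\times\Omega_3$.

For $i\in\{1,2\}$, restrict $f$ to the interval
$\cI_i\coloneqq[X_{i-1},X_{i+1}]$. The corresponding bipointed set has the cut
$(\Omega_i,\Omega_{i+1})$. The down-sets in $\cI_i$ separate all its proper
pairs except the comparable pairs in $\Omega_i\times\Omega_{i+1}$. By
Lemma~\ref{lem:cut}\,i) and iii),
\[
 \Ent(\cI_i\mid\cA)\le\frac{3w}{uw}\,h\le\frac{3h}{2(m-2)} .
\]

The family $\cI_1\cup\cI_2$ separates every proper pair $(p,q)$ of $\Omega$
outside $\Omega_1\times\Omega_3$, by $X_0\cup\{q\}$ if $q\notin\Omega_3$ and by
$X_1\cup\{q\}$ otherwise. We apply Lemma~\ref{lem:cut} to the cut
$(\Omega_1\cup\Omega_2,\Omega_3)$. As $u+w=(x-1)(m-1)+1$, this gives
\[
 \Ent(\cB(\Omega)\mid\cI_1,\cI_2)\le\frac{uh}{u+w}
 \le\frac{h}{x-1}+\frac{h}{m-1}\le\frac{2h}{m-2} .
\]
The claim follows by adding the three estimates.
\qed
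\end{proof}

\section{The Number of Boolean Sublattices}
\label{sec:main}

\subsection{Dimensions of the Form \texorpdfstring{$2^t-2$}{2\^{}t-2}}

We reveal a random homomorphism on $\{0,1\}^t$ one coordinate at a time. Each
step costs one element of $L$ and the missing information of
Lemma~\ref{lem:cost}. By Lemma~\ref{lem:gain}, missing information makes that
element partly predictable. This saving recurs in every later step, while the
ratio of missing information to saving decays geometrically.

\begin{theorem}
\label{thm:exact}
Let $t\ge17$ and $k=2^t-2$. Then $\hom_k(L)\le|L|^t$ for every lattice $L$,
with equality iff $L$ is Boolean. In particular, $e(k)=t$.
\end{theorem}

\begin{proof}
Let $\Omega=\{0,1\}^t$ and choose the homomorphism $f\colon\cB(\Omega)\to L$
uniformly. Let $S_j\coloneqq\{\omega\in\Omega\mid\omega_j=0\}$. Let $\cB_j$
consist of the members of $\cB(\Omega)$ that depend only on the first $j$
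coordinates. Thus $\cB_0=\emptyset$, $\cB_1=\{S_1\}$ and
$\cB_2=\langle S_1,S_2\rangle$. For $0\le j<t$ put
\[
 \delta_j\coloneqq h-\Ent(S_{j+1}\mid\cB_j),\qquad
 \Delta_j\coloneqq\Ent(\cB_{j+1}\mid\cB_j,S_{j+1}).
\]
Then $\Delta_0=\Delta_1=0$, and the chain rule gives
\begin{equation}
\label{eq:chain}
 \log\hom_k(L)=\Ent(\cB_t)=th-\sum_{j=0}^{t-1}\delta_j+\sum_{j=2}^{t-1}\Delta_j .
\end{equation}
For $1\le j<t$, exchanging the coordinates $j$ and $j+1$ fixes $\bot$, $\top$
and every member of $\cB_{j-1}$. Hence
$\Ent(S_{j+1}\mid\cB_j)\le\Ent(S_{j+1}\mid\cB_{j-1})=\Ent(S_j\mid\cB_{j-1})$,
and so
\begin{equation}
\label{eq:monotone}
 0\le\delta_0\le\delta_1\le\dots\le\delta_{t-1}.
\end{equation}

Now let $2\le j<t$ and $x=2^{j-1}$. The restriction of $f$ to $\cB_{j+1}$ is a
symmetric homomorphism on $\{0,1\}^{j+1}$. We apply to it Lemma~\ref{lem:cost}
with $Z=\{0,1\}^j$, so that $y=2x$, and Lemma~\ref{lem:gain} with
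$Z=\{0,1\}^{j-1}$. Both involve the same $\beta$. Eliminating it yields
$\Delta_j\le\rho(x)\,\Gamma_j$, where
\[
 \rho(x)\coloneqq\frac{6(x-1)}{x^2-3x+3},\qquad
 \Gamma_j\coloneqq\Ent(S_j,S_{j+1})-\Ent(S_j,S_{j+1}\mid\cB_{j-1}).
\]
Since $\cB_{j-1}\cup\{S_j\}\subseteq\cB_j$, we have
\[
 \Gamma_j\le2h-\Ent(S_j\mid\cB_{j-1})-\Ent(S_{j+1}\mid\cB_j)
 =\delta_{j-1}+\delta_j\le2\delta_j .
\]
For $j=2$, the symmetry $\Ent(S_2,S_3)=\Ent(S_1,S_2)$ gives the better estimate
\[
 \Gamma_2=\Ent(S_1)+\Ent(S_2,S_3)-\Ent(S_1,S_2,S_3)
 =\Ent(S_1)-\Ent(S_3\mid\cB_2)\le\delta_2 .
\]

The first values of $\rho$ are $\rho(2)=6$, $\rho(4)=\frac{18}{7}$,
$\rho(8)=\frac{42}{43}$ and $\rho(16)=\frac{90}{211}$. For $x\ge32$ we have
$\rho(x)<6/(x-2)\le6.4/x$. Therefore $\Delta_j\le c_j\delta_j$ with
\[
 c_2=6,\quad c_3=5.2,\quad c_4=2,\quad c_5=0.9,\quad
 c_j=0.4\cdot2^{6-j}\ \ (j\ge6).
\]
The $c_j$ decrease and their sum is at most $14.9$. By~\eqref{eq:monotone},
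Chebyshev's sum inequality and $t-2\ge15$,
\[
 \sum_{j=2}^{t-1}\Delta_j\le\sum_{j=2}^{t-1}c_j\delta_j
 \le\frac{14.9}{t-2}\sum_{j=2}^{t-1}\delta_j
 \le\frac{149}{150}\sum_{j=0}^{t-1}\delta_j .
\]
With~\eqref{eq:chain} we obtain
\[
 \log\hom_k(L)\le th-\frac1{150}\sum_{j=0}^{t-1}\delta_j\le th .
\]

If $L$ is Boolean, equality holds by Lemma~\ref{lem:basic}\,ii). Conversely,
equality forces all $\delta_j$ to vanish, so $\Ent(S_1,S_2,S_3)=3h$. Then every
triple in $L^3$ occurs as $(f(S_1),f(S_2),f(S_3))$ and thus lies in a Boolean
sublattice of $L$. This shows that $L$ is distributive. The triples
$(0_L,a,1_L)$ show that every $a\in L$ has a complement. So $L$ is Boolean.
\qed
\end{proof}

With Lemma~\ref{lem:basic} and the correspondence between closed-subcontexts
and sublattices, the theorem takes the following form.

\begin{corollary}
\label{cor:closed}
Let $t\ge17$ and $k=2^t-2$. A context with $N$ concepts has at most $N^t/k!$
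closed-subcontexts whose concept lattice is isomorphic to $\BB(k)$. The
contranominal scale $\N^c(d)$, for which $N=2^d$, has $(1-o(1))N^t/k!$ of them
as $d\to\infty$. In particular, $s_k(N)=\Theta(N^t)$.
\end{corollary}

\subsection{Arbitrary Dimensions}

To interpolate between powers of two, we write $\eta(n)\coloneqq e(n-2)$. By
Lemma~\ref{lem:basic}, $\eta$ is nondecreasing for $n\ge3$.

\begin{lemma}
\label{lem:recursion}
For integers $y,m\ge3$ and $c\ge1$,
\[
 \eta(2y)\le\eta(y)+1+\frac3y
 \qquad\text{and}\qquad
 \eta(m^{c+1})\le\frac{c+1}{c}\,\eta(m^c)+\frac{5c}{m-2}.
\]
\end{lemma}

\begin{proof}
In both parts we choose the homomorphism $f\colon\cB(\Omega)\to L$ uniformly.
For the first, use the notation of Lemma~\ref{lem:cost}. The sublattice $\cY$ is
isomorphic to $\BB(y-2)$, so $\Ent(\cY)\le\eta(y)h$. Moreover $\Ent(S)\le h$.
Finally $\Ent(\cB(\Omega)\mid\cY,S)\le3h/y$, because $\beta\le h$ and
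$y(y-2)\le(y-1)^2$.

For the second, let $\Omega=Z^{c+1}$ with $|Z|=m$. Let $\cY_i$ and $\cB_i$
consist of the members of $\cB(\Omega)$ that depend only on the $i$-th
coordinate and only on the first $i$ coordinates, respectively. Any $c$ of the
families $\cY_i$ lie in a sublattice isomorphic to $\BB(m^c-2)$, so their joint
entropy is at most $\eta(m^c)h$. By Shearer's inequality,
\[
 \Ent(\cY_1,\dots,\cY_{c+1})\le\frac{c+1}{c}\,\eta(m^c)\,h .
\]
Lemma~\ref{lem:product}, applied to $Z^{i-1}\times Z$, bounds the remainder:
\[
 \Ent(\cB(\Omega)\mid\cY_1,\dots,\cY_{c+1})
 \le\sum_{i=2}^{c+1}\Ent(\cB_i\mid\cB_{i-1},\cY_i)\le\frac{5ch}{m-2} .
\]
In each part we add the estimates, divide by $h$ and take the supremum over
$L$.
\qed
\end{proof}

\begin{theorem}
\label{thm:asymptotic}
For every $k\ge1$ we have $\log(k+2)\le e(k)\le\lceil\log(k+2)\rceil+\frac32$.
Furthermore, as $k\to\infty$,
\[
 e(k)=\log(k+2)+O\Bigl(\frac{\log\log k}{\log k}\Bigr).
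\]
\end{theorem}

\begin{proof}
The lower bound is Lemma~\ref{lem:basic}\,iii). From $\eta(4)=2$ and
Lemma~\ref{lem:recursion} we get
$\eta(2^t)\le t+\sum_{j\ge2}3/2^j=t+\frac32$ for $t\ge2$. Monotonicity gives the
first upper bound.

Now let $k$ be large and put
\[
 \ell\coloneqq\log(k+2),\quad
 c\coloneqq\Bigl\lfloor\frac{\ell}{4\log\ell}\Bigr\rfloor,\quad
 q\coloneqq\lceil2\log c\rceil,\quad
 p\coloneqq\lceil c\ell\rceil+3 .
\]
Then $\ell+3/c\le p/c\le\ell+4/c$. Choose the integer $u$ with $cq\le u<c(q+1)$
and $u\equiv p\pmod c$, and set
\[
 m\coloneqq\lfloor2^{u/c}\rfloor\ge c^2,\qquad
 s\coloneqq\frac pc-\frac{c+1}{c}\,u,\qquad
 n\coloneqq2^sm^{c+1}.
\]
The number $s$ is an integer by the choice of $u$. It is nonnegative because
$\frac{c+1}{c}u\le(c+1)(q+1)\le(\frac12+o(1))\ell$.

We have $\log m\ge u/c-\log(1+1/m)\ge u/c-3/(2c^2)$. Hence
$\log n\ge p/c-3/c\ge\ell$, that is, $n\ge k+2$. On the other hand,
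$m^c\le2^u$ and $u\ge17$, so $\eta(m^c)\le u$ by Theorem~\ref{thm:exact}. We use
the second inequality of Lemma~\ref{lem:recursion} once and the first one $s$
times, and obtain
\[
 e(k)\le\eta(n)\le\frac{c+1}{c}\,u+\frac{5c}{m-2}+s+\frac{6}{m^{c+1}}
 =\frac pc+O\Bigl(\frac1c\Bigr)=\ell+O\Bigl(\frac1c\Bigr).
\]
Since $1/c=O(\log\log k/\log k)$, the proof is complete.
\qed
\end{proof}

\section{Comparison of the Boolean Substructures}
\label{sec:comparison}

Table~\ref{tab:growth} sets our results beside the other three kinds of
substructures. For those, a single construction gives all three orders of
growth.

\begin{table}[ht]
\centering
\caption{Growth exponents, with respect to the number of concepts, of the
maximal number of Boolean substructures of dimension $k\ge3$ for clarified
contexts.}
\label{tab:growth}
\begin{tabular}{l@{\qquad}l}
\toprule
Boolean substructure & exponent\\
\midrule
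suborders & $2^k$\\
reduced subcontexts & $2k$\\
sub-$\vee$-semilattices & $k+1$\\
sublattices, $k\to\infty$ & $\log(k+2)+o(1)$\\
sublattices, $k=2^t-2$ with $t\ge17$ & $\log(k+2)$\\
\bottomrule
\end{tabular}
\end{table}

\begin{proposition}
Fix $k\ge3$ and let $\K$ range over the clarified contexts with at most $N$
concepts. The maximum of $|\SOB_k(\underline{\BB}(\K))|$ is $\Theta(N^{2^k})$,
and that of $|\SRB_k(\K)|$ is $\Theta(N^{2k})$. The maximal number of
sub-$\vee$-semilattices in $\SOB_k(\underline{\BB}(\K))$ is $\Theta(N^{k+1})$.
\end{proposition}

\begin{proof}
A Boolean suborder has $2^k$ elements. If it is closed under joins, it is
determined by its bottom element and its atoms. A clarified context with at
most $N$ concepts has at most $N$ objects and at most $N$ attributes. This
gives the upper bounds.

Let $r=\lfloor N/2^k\rfloor$. Order the set $L=\BB(k)\times[r]$
lexicographically: $(X,a)\le(Y,b)$ iff $X\subsetneq Y$, or $X=Y$ and $a\le b$.
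This is a lattice, in which incomparable elements $(X,a)$ and $(Y,b)$ have the
join $(X\cup Y,1)$ and the meet $(X\cap Y,r)$. Choosing one element $(X,a_X)$
for every $X$ gives $r^{2^k}$ Boolean suborders. The $r^{k+1}$ choices with
$a_X=1$ for all $|X|\ge2$ are closed under joins. In $(L,L,\le)$, objects
$(\{i\},a_i)$ and attributes $([k]\setminus\{i\},b_i)$, $i\in[k]$, form a
contranominal scale for each of the $r^{2k}$ choices of the $a_i$ and $b_i$.
\qed
\end{proof}

The conjecture of Koyda and Stumme compares the first two rows of the table
within one context. It is true except in the two lowest dimensions.

\begin{proposition}
Let $k\ge1$. The inequality $|\SRB_k(\K)|\le|\SOB_k(\underline{\BB}(\K))|$ holds
for all clarified contexts $\K$ iff $k\ge3$.
\end{proposition}

\begin{proof}
Let $k\ge3$. Write a member of $\SRB_k(\K)$ with objects $g_1,\dots,g_k$ and
attributes $m_1,\dots,m_k$ so that $g_iIm_j$ iff $i\ne j$. Define
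$\theta\colon\BB(k)\to\underline{\BB}(\K)$ by sending $\emptyset$ and $[k]$ to
the least and the greatest concept, and by
\[
 \theta([k]\setminus\{j\})\coloneqq\mu m_j,\qquad
 \theta(X)\coloneqq\bigvee_{i\in X}\gamma g_i\quad(1\le|X|\le k-2).
\]
This map preserves the order. If $i\in X\setminus Y$, then
$\gamma g_i\le\theta(X)$ and $\theta(Y)\le\mu m_i$, so
$\theta(X)\not\le\theta(Y)$. Hence the image is a Boolean suborder with atoms
$\gamma g_i$ and coatoms $\mu m_j$. As $\K$ is clarified, the image determines
the subcontext.

For $k\le2$, let $L$ be the pentagon with the chains $0<a<c<1$ and $0<b<1$, and
let $\K=(L,L,\le)$. There are $12$ non-incident pairs in $\K$ and $8$
two-element chains in $L$, which refutes the inequality for $k=1$. For $k=2$,
the only Boolean suborders are $\{0,a,b,1\}$ and $\{0,c,b,1\}$. However, the
objects $\{p,b\}$ and the attributes $\{q,b\}$ form a contranominal scale for
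each of the three pairs $p\le q$ in $\{a,c\}$.
\qed
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We have studied how many Boolean sublattices of dimension $k$ a concept lattice
of given size can contain. For $k=2^t-2$ with $t\ge17$, contranominal scales are
asymptotically extremal, and the underlying inequality for homomorphisms is an
equality only for Boolean lattices. For general $k$, contranominal scales attain
the optimal exponent up to an error that vanishes as $k$ grows. In some small
dimensions other contexts, such as projective planes, do better.

Two questions remain open. First, does $e(k)=\log(k+2)$ hold for all
sufficiently large $k$? Even for $k=2^t-2$, our results leave the range
$5\le t\le16$ undecided. Secondly, which contexts are extremal in the small
dimensions where contranominal scales are not? The first exponent that we do
not know is $e(4)$.

\end{document}
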